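# Nearly Optimal Regret at Nearly Linear Amortized Cost for Online Least Squares and Kernel Regression over Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive least squares (RLS), with a standard shrinkage of its output, has logarithmic regret on every bounded data sequence. It costs order $D^2$ operations per sample for $D$ features, against order $D$ for a stochastic-gradient filter. This paper shows that the regret bound does not require the quadratic cost. For any data sequence chosen independently of its random choices, the proposed online algorithm attains the RLS regret bound within a factor $1+\varepsilon$, with high probability and up to a negligible additive term. It processes $N$ samples in $\tilde O(ND+D^\omega)$ exact arithmetic operations in total. Here $\omega$ is a matrix-multiplication exponent, and $\tilde O$ hides logarithms and powers of $1/\varepsilon$. This is the cost of a single sketching-based batch solve. No stationarity, excitation, low-rank or shift structure is assumed. A second configuration uses $\tilde O(ND+D^3)$ operations and $\tilde O(D^2)$ memory. For kernel regression over a fixed graph with $K$ nodes and edge set $\mathcal E$, the method gives logarithmic regret against the batch random-feature solution at an amortized cost of $\tilde O(DK+|\mathcal E|)$ per sample once $N\ge D^2$.**

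***Index Terms*—recursive least squares, regret, sketching, kernel regression on graphs, random Fourier features**

## I. Introduction

Kernel regression over graphs (KRG) predicts a graph signal from an input that need not be related to the graph [1]. Elias, Gogineni, Martins and Werner [2] used random Fourier features (RFF) [3] to fix its model size and derived two kinds of online algorithm. Their gradient algorithms are cheap but converge slowly. Their RLS algorithm reproduces the batch solution, at order $D^3+D^2K+DK^2$ operations per sample.

This choice between accuracy and cost is already present on a single node. RLS with the shrinkage of Vovk [4] and Azoury and Warmuth [5] has regret of order $D\log N$, with the optimal leading constant, and costs order $D^2$ per sample. The gradient filter costs order $D$, but its worst-case regret bounds grow as $\sqrt N$ [6].

Several approaches narrow this gap under additional conditions. Fast transversal filters need shift-structured regressors [7], which RFF do not provide. The guarantees for averaged gradient methods concern stochastic data [8]. Sketched Newton methods either pay for the discarded part of the spectrum [9] or trade a larger regret for a smaller running time [10]. Projection methods remain quadratic in the projected dimension [11].

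The closest results in running time use online row sampling [12]. In particular, Jiang, Peng and Weinstein [13] maintain a $(1+\varepsilon)$-approximate minimizer of the past loss in total time $\tilde O(ND+D^3)$. On noisy data this permits an excess loss of order $\varepsilon N$, so it does not give logarithmic regret. They also show, under a standard conjecture, that maintaining a high-accuracy minimizer takes nearly $D^2$ time per sample.

This work shows that the prediction guarantee of RLS can be obtained without maintaining that minimizer. Suppose that the features are bounded, that $|t_n|\le Y$, and that the data do not depend on the algorithm's random choices. With probability at least $1-\delta$, the proposed predictions satisfy

$$\sum_{n=1}^N(t_n-y_n)^2\le\min_h\Big\{\sum_{n=1}^N(t_n-z_n^{\mathrm T}h)^2+\lambda\|h\|^2\Big\}+(1+\varepsilon)Y^2\log\det\Big(I+\frac{Z^{\mathrm T}Z}{\lambda}\Big)+\delta Y^2 .$$

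The total cost is $\tilde O(N+\mathrm{nnz}(Z)+D^\omega)$, which matches the sketching-based batch solvers [14], [15]. To our knowledge, no earlier algorithm attains regret $O(D\log N)$ on arbitrary sequences at nearly linear cost per sample.

The main step is Lemma 2. After a random projection of the features and a slight inflation of the prior, the optimal regularized loss on a block of samples does not increase at all. The approximation error is charged only to the logarithmic term. The projection dimension depends on how much the block teaches, and only logarithmically on its length.

Several ingredients come from earlier work. Covariance inflation is familiar from ensemble Kalman filters [16], and random features are known to act as additional regularization [17]. We also use subspace embeddings [15], [18], [19], sketched preconditioners and Hessians [20], [21], a square-root update [22], and binary blocking in the spirit of [23].

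Section II formulates the problem. Section III studies two operations on the RLS state, and Section IV combines them into the algorithm. Sections V and VI analyze regret and complexity. Section VII discusses the scope of the results, and Section VIII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|x\|_A^2=x^{\mathrm T}Ax$. The semidefinite order is $\preceq$, and $\mathrm{nnz}$ counts nonzero entries. We write $a\approx_\gamma b$ for $e^{-\gamma}b\le a\le e^\gamma b$, and likewise for matrices. The number $\omega\in(2,3]$ is any exponent for which $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Costs count exact real operations, including square roots.

## II. Background and Problem Formulation

### A. Online Kernel Regression over Graphs

Let $L$ be the Laplacian of an undirected graph with $K$ nodes, edge set $\mathcal E$ and nonnegative weights. At time $n$, the learner receives a feature vector $z_n\in\mathbb R^D$ and predicts $y_n\in\mathbb R^K$. It then observes $t_n\in\mathbb R^K$ and incurs the loss $f_n(y_n)$, where

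$$f_n(y)=\|t_n-y\|^2+\beta\,y^{\mathrm T}Ly,\qquad\beta\ge0 .$$

The batch and RLS algorithms of [2] minimize

$$C(H)=\sum_{n=1}^Nf_n(H^{\mathrm T}z_n)+\alpha\|H\|_{\mathrm F}^2,\qquad\alpha>0. \tag{1}$$

The regret is $\sum_nf_n(y_n)-\min_HC(H)$. Let $Z$ have rows $z_n^{\mathrm T}$. We take $N$ to be known and make the following assumptions.

- **A1:** $\|z_n\|^2\le2$. This holds for RFF.
- **A2:** The sequence $(z_n,t_n)$ is independent of the random choices of the algorithm below. We condition on it and treat it as fixed.
- **A3:** The graph does not change.

### B. Two Identities of RLS

Consider scalar targets. A *state* is a pair $(h,W)$ with $h\in\mathbb R^D$ and $W\in\mathbb R^{D\times p}$. It represents the weight vectors $h+Wv$, with penalty $\|v\|^2$. For an interval $\mathcal I$ of time indices, put $U=Z_{\mathcal I}W$ and $r=t_{\mathcal I}-Z_{\mathcal I}h$. Define

$$Q(r,U)=\min_v\{\|r-Uv\|^2+\|v\|^2\}=r^{\mathrm T}(I+UU^{\mathrm T})^{-1}r,$$

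$$\Gamma(U)=\log\det(I+UU^{\mathrm T}),\qquad d(U)=\mathrm{tr}\big[UU^{\mathrm T}(I+UU^{\mathrm T})^{-1}\big].$$

We also write these as $Q_{\mathcal I}(h,W)$, $\Gamma_{\mathcal I}(W)$ and $d_{\mathcal I}(W)$. Both $\Gamma$ and $d$ are unchanged by transposition, and $d\le\Gamma$. By eigenvalue interlacing, appending a row increases $d$ by an amount in $[0,1]$.

Let $u_n^{\mathrm T}$ be a row of $U$, and let $U_<$ and $r_<$ contain the preceding rows. RLS started from $(h,W)$ outputs the *leverage* and the *mean*

$$\ell_n=u_n^{\mathrm T}(I+U_<^{\mathrm T}U_<)^{-1}u_n,\qquad m_n=z_n^{\mathrm T}h+u_n^{\mathrm T}(I+U_<^{\mathrm T}U_<)^{-1}U_<^{\mathrm T}r_< . \tag{2}$$

The triangular factorization of $I+UU^{\mathrm T}$ has pivots $1+\ell_n$ and innovations $t_n-m_n$ [24]. Hence

$$\sum_{n\in\mathcal I}\frac{(t_n-m_n)^2}{1+\ell_n}=Q(r,U),\qquad\sum_{n\in\mathcal I}\log(1+\ell_n)=\Gamma(U). \tag{3}$$

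The regret bound of [4], [5] follows from (3) and the elementary relation

$$\Big(t-\frac m{1+\ell}\Big)^2=\frac{(t-m)^2}{1+\ell}+\frac{\ell\,t^2}{1+\ell}-\frac{\ell\,m^2}{(1+\ell)^2}. \tag{4}$$

We therefore seek cheaper outputs $(m_n,\ell_n)$ that nearly preserve (3). The second sum is logarithmic in $N$ and can tolerate a factor $1+\varepsilon$. The first can be linear in $N$, so it can tolerate almost no increase.

We repeatedly use $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge0$. In particular, a multiplicative bound on the leverages gives the same bound on the second sum.

## III. Sketching the RLS State

Throughout this section, $0<\eta\le1/24$.

### A. Sparse Sketches

We use the following result [15], [18]. For all $q$, $p$ and $\delta_0$, there is a random $k\times p$ matrix $S$ with these properties:

- It has $k\le qg$ rows and at most $g$ nonzeros per column, where $g$ is polynomial in $1/\eta$ and $\log(q/\delta_0)$.
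- For any fixed subspace of dimension at most $2q$, with probability at least $1-\delta_0$, every $x$ in the subspace satisfies $\big|\|Sx\|^2-\|x\|^2\big|\le\eta\|x\|^2/3$.

We call $S$ a *sketch of order $q$*. We call such a subspace a *test*, which $S$ *passes* if the inequality holds on it. A statement holds *reliably* if it follows from passing a list of tests that is fixed before $S$ is drawn and whose length is polynomial in $N$ and the matrix dimensions.

The first lemma is a form of the stable-rank bound in [19].

**Lemma 1.** Fix a vector $x_0$ and a matrix $E$ with $\|E\|\le1$ and $\|E\|_{\mathrm F}^2+1\le q$. A sketch of order $q$ reliably satisfies, for all $b$,

$$\big|\|S(x_0+Eb)\|^2-\|x_0+Eb\|^2\big|\le\eta\,(\|x_0\|^2+\|b\|^2). \tag{5}$$

*Proof.* Let $\bar E=[x_0/\|x_0\|,\ E]$, with a zero first column if $x_0=0$. Then $\|\bar E\|^2\le2$ and $\|\bar E\|_{\mathrm F}^2\le q$. Divide the singular values of $\bar E$, in decreasing order, into groups of $q$. If $\sigma_j$ is the largest in group $j$, then

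$$\sum_j\sigma_j^2\le\|\bar E\|^2+\|\bar E\|_{\mathrm F}^2/q\le3 .$$

Test the span of the left singular vectors of every pair of groups. Decompose $a=(\|x_0\|,b)$ into components $a_j$ along the corresponding right singular spaces. The left side of (5) is at most $(\eta/3)(\sum_j\sigma_j\|a_j\|)^2\le\eta\|a\|^2$. □

### B. Compressing a State

**Lemma 2.** Fix $r$ and $U$ with $d(U)+1\le q$. Let $S$ be a sketch of order $q$ and $\tilde U=US^{\mathrm T}$. The following hold reliably.

(a) $(1-\eta)(I+UU^{\mathrm T})\preceq I+\tilde U\tilde U^{\mathrm T}\preceq(1+\eta)(I+UU^{\mathrm T})$.

(b) Each leverage (2) of $\tilde U$ is within a factor $1\pm\eta$ of that of $U$.

(c) $Q\big(r,\tilde U/\sqrt{1-2\eta}\big)\le Q(r,U)$.

*Proof.* Put $G=I+UU^{\mathrm T}$ and $E=U^{\mathrm T}G^{-1/2}$. Then $\|E\|\le1$ and $\|E\|_{\mathrm F}^2=d(U)$. Part (a) is (5) with $x_0=0$.

For (b), define $G_<$ and $E_<$ from $U_<$ in the same way. We have

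$$\ell_n=\min_a\{\|u_n-U_<^{\mathrm T}a\|^2+\|a\|^2\}.$$

Let $a_*$ be the minimizer and $x_0=u_n-U_<^{\mathrm T}a_*$, so that $\|x_0\|^2\le\ell_n$. Substitute $a=a_*-G_<^{-1/2}b$. The objective becomes $\ell_n+\|b\|^2$, and its first term is $\|x_0+E_<b\|^2$. By (5), sketching that term changes the objective by at most $\eta(\ell_n+\|b\|^2)$. Minimizing over $b$ proves (b).

For (c), put $c=1/(1-2\eta)$ and use the dual form

$$Q(r,\sqrt c\,\tilde U)=\max_a\{2a^{\mathrm T}r-\|a\|^2-c\|SU^{\mathrm T}a\|^2\}.$$

Substitute $a=G^{-1}r+G^{-1/2}b$. Then $x=U^{\mathrm T}a$ equals $x_0+Eb$, where now $x_0=U^{\mathrm T}G^{-1}r$. The expression being maximized equals

$$Q(r,U)-\|b\|^2+\|x\|^2-c\|Sx\|^2. \tag{6}$$

Since $\|x_0\|^2\le2\|x\|^2+2\|b\|^2$, inequality (5) gives

$$\|Sx\|^2\ge(1-2\eta)\|x\|^2-3\eta\|b\|^2 .$$

Thus (6) is at most $Q(r,U)-(1-3\eta c)\|b\|^2\le Q(r,U)$. □

### C. Absorbing a Block

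Once a block has been observed, it must be incorporated into the uncompressed state. Forming $U^{\mathrm T}U$ would be too expensive. Algorithm 1 instead computes the new mean accurately and sketches only the curvature. Its parameters $\kappa\ge1$ and $\rho\in(0,1)$ are fixed in Section IV.

> **Algorithm 1:** Absorb$(h,W,\mathcal I,q)$
>
> 1. Let $U=Z_{\mathcal I}W$, $r=t_{\mathcal I}-Z_{\mathcal I}h$ and $A=I+U^{\mathrm T}U$. The matrices $U$ and $A$ are not formed.
> 2. Draw a sketch $\Pi$ of order $q$. Compute $V=(\Pi Z_{\mathcal I})W/\sqrt{1+\eta}$, and write $P=I+V^{\mathrm T}V$.
> 3. Compute the Cholesky factorization $FF^{\mathrm T}=I+VV^{\mathrm T}$ and the matrix $\Theta=F^{-\mathrm T}(F+I)^{-1}$. Write $\Phi=I-V^{\mathrm T}\Theta V$.
> 4. Starting from $v=0$, repeat $v\leftarrow v+\Phi\Phi^{\mathrm T}(U^{\mathrm T}r-Av)$ exactly $R=\lceil\log_4(18\kappa/\rho^2)\rceil$ times.
> 5. Return $h'=h+Wv$ and $W'=W\Phi$.

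Step 3 is the square-root update of [22]. Since $\Theta^{-1}=FF^{\mathrm T}+F^{\mathrm T}$,

$$\Theta+\Theta^{\mathrm T}-\Theta VV^{\mathrm T}\Theta^{\mathrm T}=\Theta(F+I)(F+I)^{\mathrm T}\Theta^{\mathrm T}=(FF^{\mathrm T})^{-1}.$$

The matrix inversion lemma gives $\Phi\Phi^{\mathrm T}=P^{-1}$. In particular, $\|W'\|_{\mathrm F}\le\|W\|_{\mathrm F}$.

**Lemma 3.** Suppose that $d_{\mathcal I}(W)+1\le q$ and $\|A\|\le\kappa$. The following hold reliably, simultaneously for every interval $\mathcal I'$ that begins immediately after $\mathcal I$.

(a) $Q_{\mathcal I}(h,W)+Q_{\mathcal I'}(h',W')\le(1+\rho)\,Q_{\mathcal I\cup\mathcal I'}(h,W)$.

(b) $e^{-3\eta}\,\Gamma_{\mathcal I}(W)+\Gamma_{\mathcal I'}(W')\le\Gamma_{\mathcal I\cup\mathcal I'}(W)$.

(c) For $n\in\mathcal I'$, the leverage of RLS run on $\mathcal I'$ from $W'$ is $\approx_{3\eta}$ that of RLS run on $\mathcal I\cup\mathcal I'$ from $W$.

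*Proof.* Apply Lemma 2(a) and (b) to $U^{\mathrm T}$. Together with (3), they give

$$P\approx_{3\eta}A,\qquad\log\det P\ge e^{-3\eta}\,\Gamma_{\mathcal I}(W). \tag{7}$$

Let $v_*=A^{-1}U^{\mathrm T}r$, so that $\|v_*\|^2\le Q_{\mathcal I}(h,W)$. The eigenvalues of $P^{-1}A$ lie in $[1/2,3/2]$, so each iteration in Step 4 at least halves $\|v-v_*\|_A$. Therefore

$$\|v-v_*\|_P^2\le2\cdot4^{-R}\kappa\|v_*\|^2\le(\rho/3)^2\,Q_{\mathcal I}(h,W). \tag{8}$$

Put $U'=Z_{\mathcal I'}W$ and $r'=t_{\mathcal I'}-Z_{\mathcal I'}h$. Let $w$ attain $Q_+=Q_{\mathcal I\cup\mathcal I'}(h,W)$. Completing the square gives

$$Q_+=Q_{\mathcal I}(h,W)+\|w-v_*\|_A^2+\|r'-U'w\|^2. \tag{9}$$

By A2, the vector $U(w-v_*)$ is fixed before $\Pi$ is drawn. Testing its span gives $\|w-v_*\|_P\le\|w-v_*\|_A$. Hence

$$Q_{\mathcal I'}(h',W')\le\|w-v\|_P^2+\|r'-U'w\|^2\le\big(\|w-v_*\|_A+\|v-v_*\|_P\big)^2+\|r'-U'w\|^2 .$$

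By (8) and (9), the right side is at most $Q_+-Q_{\mathcal I}(h,W)+\rho Q_+$. This proves (a).

For (b), let $A_+=A+U'^{\mathrm T}U'$ and test the span of each column of $UA_+^{-1/2}$. Concavity of the log-determinant gives

$$\log\det(P+U'^{\mathrm T}U')\le\log\det A_++\|VA_+^{-1/2}\|_{\mathrm F}^2-\|UA_+^{-1/2}\|_{\mathrm F}^2\le\log\det A_+ .$$

The left side is $\log\det P+\Gamma_{\mathcal I'}(W')$, and the right side is $\Gamma_{\mathcal I\cup\mathcal I'}(W)$. Now use (7).

For (c), the two leverages are $u^{\mathrm T}(P+X)^{-1}u$ and $u^{\mathrm T}(A+X)^{-1}u$, with $u=W^{\mathrm T}z_n$ and the same $X\succeq0$. The claim follows from (7). □

The coefficient of $\Gamma_{\mathcal I'}(W')$ in (b) is exactly one. The sketching errors therefore do not compound when many blocks are absorbed in succession.

## IV. Nested Recursive Least Squares

### A. Scalar Targets

Fix $\lambda>0$ and $\varepsilon,\delta\in(0,1)$. Choose a buffer length $B\ge1$ and an integer depth $J\ge0$ with $2^J\le D$. Set

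$$\kappa=1+\frac{4ND}\lambda,\quad\eta=\frac{\varepsilon}{24(J+1+\log\kappa)},\quad\rho=\frac{\delta}{2(N+J)},\quad q_i=2^i\lceil2\log\kappa+4\rceil .$$

From now on, $\tilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(2NDK\kappa/\delta)$.

> **Algorithm 2:** Nested RLS
>
> **Block$(i,h,W)$**, working on a local copy of the state:
> 1. Draw a sketch $S$ of order $q_i$, and set $\tilde W=WS^{\mathrm T}/\sqrt{1-2\eta}$.
> 2. If $i=0$, run RLS from $(h,\tilde W)$. Output $(m_n,\ell_n)$ before reading each $t_n$. Return once the product of the values $1+\ell_n$ in this call reaches $e$.
> 3. If $i>0$, run Block$(i-1,h,\tilde W)$, and let $\mathcal I_1$ be the interval it processes. Compute $(h',W')=$ Absorb$(h,\tilde W,\mathcal I_1,q_{i-1})$. Then run Block$(i-1,h',W')$.
>
> **Initialization:** $h=0$ and $W=\lambda^{-1/2}I_D$.
>
> **Main loop**, while samples remain:
> 1. Run Block$(J,h,W)$, interrupting it after $B$ samples or at time $N$. Let $\mathcal I$ be the interval processed.
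> 2. Set $(h,W)\leftarrow$ Absorb$(h,W,\mathcal I,q_J)$, and release the stored samples.

All sketches are drawn independently. The factors $W$, the leverages and the block boundaries do not depend on the targets. The means $m_n$ are linear in the past targets.

### B. Graph-Signal Targets

Let $M=I+\beta L$, and let $d_{\max}$ be the largest weighted degree. Choose

$$\lambda=\frac{\alpha}{1+2\beta d_{\max}},\qquad\text{so that}\qquad\lambda M\preceq\alpha I. \tag{10}$$

The matrix $M$ is symmetric and diagonally dominant. The randomized solver of [25] therefore computes, for any $x$, a vector $y$ with $\|y-M^{-1}x\|_M\le\xi\|M^{-1}x\|_M$. Its cost is $K+|\mathcal E|$ times a polynomial in the logarithms of $K$, $1/\xi$ and the inverse failure probability.

> **Algorithm 3:** Nested RLS for KRG
>
> Put $\xi=\delta/(40NK)$. Run Algorithm 2, with $\xi$ in place of $\delta$, on all $K$ target coordinates using the same sketches. At time $n$ it returns $m_n\in\mathbb R^K$ and a common leverage $\ell_n$. Put $\hat t_n=m_n/(1+\ell_n)$, and predict the solution $y_n$ of $My=\hat t_n$ computed to accuracy $\xi$.

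## V. Regret Analysis

### A. Analysis of One Block

We attach the following tests to each sketch.

- For a sketch $S$, take the span of each row of $W$. Also take the tests of Lemma 2 for every interval that begins at the next sample and satisfies the hypothesis of that lemma.
- For a sketch $\Pi$, take the tests of Lemma 3 if its hypotheses hold.

By A2, these tests are fixed given the earlier sketches. There are $O(N(J+1))$ sketches. A union bound shows that some $\delta_0$ with $\log(1/\delta_0)=\tilde O(1)$ makes all tests pass with probability at least $1-\delta$. Call this event $\Omega$. Since every possible endpoint is covered, the actual endpoint of a block may depend on its sketch.

On $\Omega$, each compression multiplies $\|W\|_{\mathrm F}^2$ by at most $(1+\eta)/(1-2\eta)\le e^{4\eta}$. Absorption does not increase it. Any state has undergone at most $J+1$ compressions, so $\|W\|_{\mathrm F}^2\le2D/\lambda$. By A1,

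$$1+\ell_n\le\kappa\ \text{ for every output},\qquad\|A\|\le\kappa\ \text{ in every absorption}. \tag{11}$$

For the actual outputs of Algorithm 2, write

$$\hat Q_{\mathcal I}=\sum_{n\in\mathcal I}\frac{(t_n-m_n)^2}{1+\ell_n},\qquad\hat\Gamma_{\mathcal I}=\sum_{n\in\mathcal I}\log(1+\ell_n).$$

**Lemma 4.** On $\Omega$, consider a call Block$(i,h,W)$ and any initial part $\mathcal I$ of the interval that it processes. Let $\ell_n(W)$ be the leverages of exact RLS started from $W$ at the beginning of the call. Then

$$d_{\mathcal I}(W)+1\le q_i,\qquad\hat Q_{\mathcal I}\le(1+\rho)^iQ_{\mathcal I}(h,W),\qquad\ell_n\approx_{7\eta(i+1)}\ell_n(W)\quad(n\in\mathcal I).$$

*Proof.* We use induction on $i$ and, for fixed $i$, on the length of $\mathcal I$. The empty interval is trivial. Let $\mathcal I^-$ be $\mathcal I$ without its last index.

The call contains at most $2^i$ calls of level zero. By the stopping rule and (11), each contributes at most $1+\log\kappa$ to $\hat\Gamma$. The leverage claim for $\mathcal I^-$, with $e^{7\eta(i+1)}\le2$, gives

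$$d_{\mathcal I}(W)\le1+\Gamma_{\mathcal I^-}(W)\le1+2\hat\Gamma_{\mathcal I^-}\le1+2^{i+1}(1+\log\kappa)\le q_i-1 .$$

Thus Lemma 2 applies to $\mathcal I$. By (2), multiplying $U$ by $\sqrt c\ge1$ multiplies each leverage by a factor in $[1,c]$. Hence

$$Q_{\mathcal I}(h,\tilde W)\le Q_{\mathcal I}(h,W),\qquad\ell_n(\tilde W)\approx_{4\eta}\ell_n(W). \tag{12}$$

For $i=0$, the claims follow from (3) and (12). For $i>0$ and $\mathcal I\subseteq\mathcal I_1$, they follow from (12) and the claims for the first inner call.

Otherwise, write $\mathcal I=\mathcal I_1\cup\mathcal I'$. The claim for the first inner call and (11) supply the hypotheses of Lemma 3. Using the claims for both inner calls and Lemma 3(a),

$$\hat Q_{\mathcal I}\le(1+\rho)^{i-1}\big[Q_{\mathcal I_1}(h,\tilde W)+Q_{\mathcal I'}(h',W')\big]\le(1+\rho)^iQ_{\mathcal I}(h,\tilde W).$$

Now apply (12). For the leverages, the inner call, Lemma 3(c) and (12) contribute exponents of at most $7\eta i$, $3\eta$ and $4\eta$. □

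### B. Analysis of Nested RLS

Let $Z_n$ consist of the first $n$ rows of $Z$.

**Theorem 1.** Assume A1 and A2. With probability at least $1-\delta$, the outputs of Algorithm 2 satisfy, for every $n\le N$,

$$\sum_{s=1}^n\frac{(t_s-m_s)^2}{1+\ell_s}\le(1+\delta)\min_h\Big\{\sum_{s=1}^n(t_s-z_s^{\mathrm T}h)^2+\lambda\|h\|^2\Big\}, \tag{13}$$

$$\sum_{s=1}^n\log(1+\ell_s)\le(1+\varepsilon)\log\det(I+Z_n^{\mathrm T}Z_n/\lambda). \tag{14}$$

If $J=\lfloor\log_2D\rfloor$ and $B=N$, then on the same event every $\ell_n$ is within a factor $1\pm\varepsilon$ of $z_n^{\mathrm T}(\lambda I+Z_{n-1}^{\mathrm T}Z_{n-1})^{-1}z_n$.

*Proof.* Work on $\Omega$ and fix $n$. The main loop divides $\{1,\dots,n\}$ into at most $N$ intervals, the last one truncated at $n$. Let $Q_j$ and $\Gamma_j$ be the values of $Q$ and $\Gamma$ on the $j$th interval, for the main-loop state at its beginning. Let $Q_*$ and $\Gamma_*$ be their values on $\{1,\dots,n\}$ for the initial state. These are the minimum in (13) and the log-determinant in (14).

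Lemma 4 and (11) show that Lemma 3 applies to every absorption in the main loop. Apply it successively, each time taking $\mathcal I'$ to be all remaining indices up to $n$. This gives

$$\sum_jQ_j\le(1+\rho)^NQ_*,\qquad\sum_j\Gamma_j\le e^{3\eta}\,\Gamma_* .$$

By Lemma 4, the left side of (13) is at most $(1+\rho)^{N+J}Q_*\le(1+\delta)Q_*$. The left side of (14) is at most $e^{10\eta(J+1)}\Gamma_*\le(1+\varepsilon)\Gamma_*$.

An uninterrupted call Block$(J,\cdot,\cdot)$ contributes at least $2^J$ to $\hat\Gamma$. Since $\Gamma_*\le D\log\kappa$, the number of such calls is at most

$$2D\,2^{-J}\log\kappa. \tag{15}$$

If $J=\lfloor\log_2D\rfloor$ and $B=N$, at most $4\log\kappa$ main-loop absorptions therefore precede any sample. Lemmas 3(c) and 4 bound the total leverage exponent by $7\eta(J+1)+12\eta\log\kappa\le\varepsilon/2$. □

### C. Analysis over Graphs

**Theorem 2.** Assume A1–A3, and let $Y^2=\max_nt_n^{\mathrm T}M^{-1}t_n$, which is at most $\max_n\|t_n\|^2$. With probability at least $1-\delta$, Algorithm 3 satisfies

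$$\sum_{n=1}^Nf_n(y_n)\le\min_HC(H)+(1+\varepsilon)Y^2\log\det\Big(I+\frac{1+2\beta d_{\max}}{\alpha}Z^{\mathrm T}Z\Big)+\delta Y^2. \tag{16}$$

*Proof.* Expanding the squares gives

$$f_n(y)=\|t_n-My\|_{M^{-1}}^2+c_n,\qquad c_n=t_n^{\mathrm T}(I-M^{-1})t_n .$$

Algorithm 2 is linear in the targets. With the same sketches, the targets $M^{-1/2}t_n$ would therefore produce the means $M^{-1/2}m_n$. Apply Theorem 1 to each of their $K$ coordinates, and define

$$Q_*=\min_X\Big\{\sum_n\|M^{-1/2}t_n-X^{\mathrm T}z_n\|^2+\lambda\|X\|_{\mathrm F}^2\Big\}.$$

By (4) and (13), with probability at least $1-K\xi$,

$$\sum_n\|t_n-\hat t_n\|_{M^{-1}}^2\le(1+\xi)Q_*+Y^2\sum_n\frac{\ell_n}{1+\ell_n}. \tag{17}$$

Taking $X=0$ shows that $Q_*\le NY^2$. Taking $X=HM^{1/2}$ and using (10) shows that $Q_*+\sum_nc_n\le C(H)$ for every $H$. The last sum in (17) is bounded by (14), because $\ell/(1+\ell)\le\log(1+\ell)$.

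It remains to account for the solver, whose total failure probability we set to $\delta/2$. The left side of (17) is at most $3NY^2$, so $\sum_n\|\hat t_n\|_{M^{-1}}^2\le9NY^2$. Hence

$$\sum_n\|My_n-\hat t_n\|_{M^{-1}}^2\le9\xi^2NY^2 .$$

By the triangle inequality, replacing $\hat t_n$ with $My_n$ increases the left side of (17) by at most $20\xi NY^2$. All terms involving $\xi$ total at most $21\xi NY^2\le\delta Y^2$. □

**Remark 1.** For $K=1$ we have $L=0$, and (16) is the bound stated in Section I. Its leading term is $(1+\varepsilon)Y^2D\log N$. On general bounded features, no predictor has a leading term below $Y^2D\log N$ [4]. For $K>1$, the factor $1+2\beta d_{\max}$ adds at most $D\log(1+2\beta d_{\max})$ to the log-determinant and leaves the leading term unchanged.

## VI. Discussion on Complexity

The counts below exclude the computation of the features, which all the methods share.

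**Theorem 3.** On $\Omega$, Algorithm 2 with $K$ target coordinates uses

$$\tilde O\Big(K\big(N+\mathrm{nnz}(Z)\big)+D^2\big(2^{J(\omega-2)}+K\big)\big(D2^{-J}+N/B\big)\Big) \tag{18}$$

operations and stores $\tilde O((D+B)(D+K))$ numbers. In particular:

(a) With $J=\lfloor\log_2D\rfloor$ and $B=N$, the cost is $\tilde O(K(N+\mathrm{nnz}(Z))+D^\omega+D^2K)$.

(b) With $J=\lfloor\log_2\min(D,K)\rfloor$, $B=D$ and classical matrix multiplication, the cost is $\tilde O(NDK+D^3+D^2K)$. The memory is $\tilde O(D^2+DK)$.

Algorithm 3 adds $\tilde O(K+|\mathcal E|)$ operations per sample and the same amount of memory.

*Proof.* At level zero, the compressed factor has $\tilde O(1)$ columns. Processing sample $n$ therefore costs $\tilde O(K(1+\mathrm{nnz}(z_n)))$.

Now consider a compression or absorption of order $q_i$ on a factor with $p$ columns. In the main loop, $p=D$ and $i=J$. Elsewhere, $p=\tilde O(2^i)$.

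- By sparsity of the sketches, $WS^{\mathrm T}$ costs $\tilde O(Dp+D2^i)$, and $\Pi Z_{\mathcal I}$ costs $\tilde O(|\mathcal I|+\mathrm{nnz}(Z_{\mathcal I})+D2^i)$.
- Computing $V$, $F$, $\Theta$ and $W-(WV^{\mathrm T})\Theta V$ takes a constant number of matrix products, triangular inversions and Cholesky factorizations. Using square blocks of size $2^i$, this costs $\tilde O(D^22^{J(\omega-2)})$ in the main loop and $\tilde O(D2^{i(\omega-1)})$ elsewhere.
- Step 4 of Algorithm 1 has $\tilde O(1)$ iterations, each applying $Z_{\mathcal I}$, $W$, $V$, $\Theta$ and their transposes to vectors. For all targets, the work involving $Z_{\mathcal I}$ is $\tilde O(K(|\mathcal I|+\mathrm{nnz}(Z_{\mathcal I})))$. The rest is $\tilde O(KD^2)$ in the main loop and $\tilde O(KD2^i)$ elsewhere.

Each sample belongs to at most $J+1$ absorbed intervals, which gives the first term of (18).

One main-loop iteration contains at most $2^{J-i}$ calls of level $i$. Since $2^J\le D$, its remaining cost is $\tilde O(D^2(2^{J(\omega-2)}+K))$. By (15), there are at most $2D2^{-J}\log\kappa+N/B+1$ iterations. This gives the second term.

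The memory holds at most $B$ samples, $O(J+1)$ states and the work space of one absorption. Parts (a) and (b) follow by substitution. □

For scalar targets, part (a) replaces the $O(ND^2)$ cost of RLS with $\tilde O(ND+D^\omega)$. For graphs and $N\ge D^2$, part (b) gives $\tilde O(DK+|\mathcal E|)$ operations per sample. Up to the hidden factors, this is the cost of one stochastic-gradient step with a sparse Laplacian.

The product $DK$ is conditionally unavoidable for general features. We use the online matrix-vector (OMv) conjecture in the following equivalent form [26]. For no $c>0$ can a word-RAM algorithm preprocess a Boolean $D\times D$ matrix in polynomial time and then compute $D$ Boolean matrix-vector products online in total time $O(D^{3-c})$, with error probability at most $1/3$.

**Proposition 1.** Let $K=D$, $\alpha=1$ and $\beta=0$. Suppose that for some $c\in(0,1)$ a word-RAM learner has the following property. On every fixed sequence with $\|z_n\|\le1$ and $\|t_n\|^2\le D$, with probability at least $0.99$, its regret is at most $N^{1-c}\,\mathrm{poly}(D)$ and its total time is $O(ND^{2-c})+\mathrm{poly}(D)$. Then the OMv conjecture is false.

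*Proof.* Given a Boolean matrix $X$, train on $z_n=x_n/D$ and $t_n=Xz_n$, where the $x_n$ are independent and uniform in $\{0,1\}^D$. Then $C(X^{\mathrm T})\le D^2$. For a large enough $N=\mathrm{poly}(D)$, a successful run has average loss below $1/(400D^2)$ and average time $O(D^{2-c})$ per sample.

Save the learner's state just before a uniformly random round. By Markov's inequality, with probability at least $0.97$, this state answers a fresh uniform $x$ in time $O(D^{2-c})$ with error below $1/(2D)$. Scaling by $D$ and rounding then recovers $Xx$.

During preprocessing, save polynomially many independent states. Each will be used once and stopped at this time limit. Given $v\in\{0,1\}^D$, draw a uniform $x$ and query two states on $x$ and $x\oplus v$. This gives $Xv$ modulo 2 with probability at least $0.94$.

A majority over $O(\log D)$ trials makes the error probability polynomially small. Repeating with $O(\log D)$ random subsets of the support of $v$ reveals the Boolean product with high probability. Thus $D$ products take time $O(D^{3-c}\log^2D)$. □

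## VII. Discussion on Applicability

Assumption A2 allows dependent, nonstationary and misspecified data, including inputs formed from past targets. It excludes closed-loop use in which future data react to the predictions. The proofs need A2 because the tests involve future samples.

The theorems bound cumulative loss against the batch solution for the same features. They do not assert that each prediction is close to the RLS prediction, and they do not address the error of approximating a kernel by RFF. The costs are amortized, so a sample that ends a large block takes longer than the others.

The nested sketches matter when $D$ is large compared with $K$. If $K\ge D$, Algorithm 3 can use ordinary RLS with one shared covariance matrix, which already costs $O(DK)$ per sample.

The hidden factors have not been optimized and are likely too large to give savings at the feature dimensions simulated in [2]. No experiments or finite-precision analysis are provided.

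## VIII. Conclusion

For data independent of the learner's random choices, the regret bound of RLS is attainable within a factor $1+\varepsilon$ at the total cost of one sketching-based batch solve, up to logarithms and powers of $1/\varepsilon$. The reason is that a slightly inflated random projection preserves or lowers the optimal regularized loss, so its error affects only the logarithmic term. On a fixed graph and over long data streams, this gives logarithmic regret against the batch random-feature solution at nearly the amortized cost of a stochastic-gradient step. Whether the same total cost is possible for data that react to the predictions is left open.
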